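\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\blambda}{\bm{\lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\title{Optimal Arm Allocation in Vanilla and Spectral Bandits:\\ Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the max-min problem that governs best-arm identification in Gaussian bandits. Koc\'ak and Garivier describe its solution in the unconstrained case through a Nash equilibrium. Other proofs use optimality conditions or a reduction to a one-dimensional maximization. We replace these arguments by one weighted sum of $K-1$ inequalities. It shows at once that the announced allocation is optimal and that it is the only optimum, and it bounds from below the loss of any other allocation. The recursion in the statement of Koc\'ak and Garivier needs a correction, which we provide. We also give a short, self-contained proof of their convergence guarantee for mirror ascent under a graph smoothness constraint.
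\end{abstract}

\section{Introduction}

A learner samples from $K$ Gaussian arms with unknown means $\bmu=(\mu_1,\dots,\mu_K)$ and has to name the arm with the largest mean, say arm $1$, with error probability at most $\delta$. In the \emph{spectral} setting, the arms are the vertices of a graph $G$ with edge weights $w_{a,b}$, and the learner knows that
\[
S_G(\bmu)\triangleq\sum_{a,b\in[K]}w_{a,b}\frac{(\mu_a-\mu_b)^2}{2}\le R\;.
\]
The \emph{vanilla} setting is the case $R=\infty$. The models that the learner has to rule out form the set
\[
\cA_R(\bmu)\triangleq\big\{\blambda\in\mathbb{R}^K: S_G(\blambda)\le R\text{ and }\lambda_a\ge\lambda_1\text{ for some }a\ge2\big\}\;.
\]
The difficulty of the task is measured by the \emph{characteristic time} $T_R^*(\bmu)$, given by
\begin{equation}\label{eq:maximin}
T_R^*(\bmu)^{-1}\triangleq\sup_{\bomega\in\Delta_K}g_R(\bomega)\;,\qquad
g_R(\bomega)\triangleq\inf_{\blambda\in\cA_R(\bmu)}\sum_{a\in[K]}\omega_a\frac{(\mu_a-\lambda_a)^2}{2}\;,
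\end{equation}
where $\Delta_K$ is the set of probability vectors on $[K]=\{1,\dots,K\}$. As $\delta\to0$, at least $(1-o(1))\,T_R^*(\bmu)\log(1/\delta)$ samples are needed on average, and a maximizer $\bomega^*$ of $g_R$ prescribes how to share them among the arms \citep{GK16}. The two theorems of \citet{KG20} concern the deterministic problem~\eqref{eq:maximin}. Their Theorem~2 describes $\bomega^*$ for $R=\infty$, and their Theorem~9 approximates the optimum for every $R$.

The vanilla solution has been derived in three ways. The first goes through the Karush--Kuhn--Tucker conditions \citep{GJ04,QY23}. The second shows that all comparisons with the best arm are equally hard at a maximizer, which leaves a one-parameter family of candidates, and then maximizes along this family. This is the route of \citet[Lemma~4 and Theorem~5]{GK16}; a recent Gaussian version is in \citet[Proposition~38]{HHT26}. The third, due to \citet{KG20}, convexifies the set of divergence vectors, obtains a Nash equilibrium, and determines the strategies of both players. The convenient parametrization of the Gaussian solution that we use below comes from \citet[Lemma~7 and Proposition~8]{BGK22}.

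\subsection{Our Contributions}

\paragraph{Contribution 1:} a proof of the vanilla theorem in which the whole maximization is settled by one algebraic identity. We use no derivative, concavity, compactness, optimality condition or minimax theorem. The existence, positivity and uniqueness of the maximizer need no separate arguments, and the same lines give a quantitative form of uniqueness.

The ingredients have a history. The inequality $\sum_a p_a^2/\omega_a\ge1$ for probability vectors is the one behind the allocation of \citet{Ney34}. For equal gaps, the solution is the square-root rule for comparisons with a control \citep{Dun55}. Bounding a worst case by a weighted average is weak duality, and our weights are, after rescaling, the dual variables of \citet{QY23}. Our point is that, when it is taken over the \emph{variances} of the comparisons, this average collapses to a $\chi^2$ divergence and is a complete proof by itself.

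\paragraph{Contribution 2:} a proof of the mirror ascent guarantee, with the same learning rate and constant, that does not call on the general theory of mirror descent. Here we claim no new technique. We combine the familiar fact that truncation does not increase a Dirichlet form with the classical analysis of exponential weights \citep{FS97,CBL06}.

\subsection{Assumptions}
As in \citet{KG20}, the arms have variance $1$ and the best arm is unique. We take $K\ge2$, order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and write $\gamma_a\triangleq\mu_1-\mu_a$ for the gaps. The edge weights are non-negative and $R\in[0,\infty]$. We call $\bomega\in\Delta_K$ \emph{positive} if all its coordinates are.

\subsection{Paper Structure}
Section~\ref{sec:complexity} solves the vanilla problem and then establishes the properties of $g_R$ needed in the spectral setting. Section~\ref{sec:mirror} treats mirror ascent. None of the proofs relies on a cited result. We deal only with problem~\eqref{eq:maximin} and make no claim about the sequential strategies built on it.

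\section{Sample Complexity}\label{sec:complexity}

\subsection{Optimal Allocation without Spectral Constraint}

In this part $R=\infty$, and we write $g$ for $g_\infty$. The recursion below is read with the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}\label{thm:vanilla}
For $c>0$, let $x_K(c)=c$ and
\begin{equation}\label{eq:rec}
\frac{1}{x_{a-1}(c)}=\left(1+\frac{1}{x_a(c)}\right)\left(\frac{\gamma_{a-1}}{\gamma_a}\right)^2-1\qquad\text{for }2<a\le K\;,
\end{equation}
and let $f(c)=\sum_{a=2}^Kx_a(c)^2$. There is exactly one $c^*>0$ such that $f(c^*)=1$. The vector $\bomega^*$ given by
\[
\omega_1^*=\frac{1}{1+\sum_{a=2}^Kx_a(c^*)}\;,\qquad\omega_a^*=x_a(c^*)\,\omega_1^*\quad\text{for }a\ge2
\]
is positive and is the unique maximizer of $g$ on $\Delta_K$. Moreover, every positive $\bomega\in\Delta_K$ satisfies
\begin{equation}\label{eq:stability}
g(\bomega)\big(1+\chi^2(\bomega)\big)\le g(\bomega^*)\;,\qquad\text{where}\quad\chi^2(\bomega)\triangleq\sum_{a=1}^K\frac{(\omega_a-\omega_a^*)^2}{\omega_a}\;.
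\end{equation}
\end{theorem}

\begin{remark}
Theorem~2 of \citet{KG20} is printed with $x_{a-1}$ and $x_a$ in place of their reciprocals in~\eqref{eq:rec}, and in that form it is false. For $\bmu=(2,1,0)$ it gives $x_3=c$ and $x_2=(c-3)/4$. Then $f(c)=1$ forces $c\le1$, and the ratio $\omega_2^*/\omega_1^*=x_2$ would be negative. The cause is an algebraic slip: the equal-cost condition in their proof rearranges to~\eqref{eq:rec}, in agreement with \citet{GK16}. Apart from this correction, Theorem~\ref{thm:vanilla} is their statement with uniqueness and~\eqref{eq:stability} added.
\end{remark}

\subsubsection{Best Response - Vanilla Setting}

We start from the standard formula for $g$. For positive $\bomega$ and $a\ge2$, let
\[
V_a(\bomega)\triangleq\frac1{\omega_1}+\frac1{\omega_a}\;.
\]
Up to the total sample size, this is the variance of the empirical gap between arms $1$ and $a$.

\begin{lemma}\label{lem:vanilla}
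If $\bomega\in\Delta_K$ is positive, then $g(\bomega)=\min_{a\ge2}\gamma_a^2/(2V_a(\bomega))$. Otherwise $g(\bomega)=0$.
\end{lemma}

\begin{proof}
Let $\bomega$ be positive. If $\lambda_a\ge\lambda_1$, the Cauchy--Schwarz inequality gives
\[
\gamma_a^2\le\big((\mu_1-\lambda_1)+(\lambda_a-\mu_a)\big)^2\le V_a(\bomega)\sum_{b\in[K]}\omega_b(\mu_b-\lambda_b)^2\;.
\]
Equality holds throughout when $\lambda_1=\lambda_a=(\omega_1\mu_1+\omega_a\mu_a)/(\omega_1+\omega_a)$ and $\lambda_b=\mu_b$ for the other arms. If instead some arm has weight zero, moving its mean alone produces an alternative at no cost.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:vanilla}}

\paragraph{Step 1: $\bomega^*$ is well defined.}
Recursion~\eqref{eq:rec} says that $r\triangleq(1+1/x_a(c))/\gamma_a^2$ does not depend on $a$. Hence
\[
x_a(c)=\frac{1}{r\gamma_a^2-1}\;,
\]
and $c\mapsto r=(1+1/c)/\gamma_K^2$ is a bijection from $(0,\infty)$ onto $(1/\gamma_K^2,\infty)$, an interval that contains $[2/\gamma_2^2,\infty)$. If $r<2/\gamma_2^2$, then $f\ge x_2^2>1$. As $r$ runs through $[2/\gamma_2^2,\infty)$, all the $x_a$ are positive, and $f$ decreases strictly and continuously from a value at least $1$ to the limit $0$. So $c^*$ exists and is unique, and $\bomega^*$ is positive.

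\paragraph{Step 2: $\bomega^*$ beats every other allocation.}
Let $\bomega\in\Delta_K$ be positive. The ratio $V_a(\bomega^*)/\gamma_a^2=r/\omega_1^*$ does not depend on $a$, so Lemma~\ref{lem:vanilla} gives
\begin{equation}\label{eq:each}
g(\bomega)\,V_a(\bomega)\le\frac{\gamma_a^2}{2}=g(\bomega^*)\,V_a(\bomega^*)\qquad\text{for all }a\ge2\;.
\end{equation}
The equation $f(c^*)=1$ reads $\sum_{a\ge2}(\omega_a^*)^2=(\omega_1^*)^2$. Therefore
\begin{equation}\label{eq:identity}
\sum_{a=2}^K(\omega_a^*)^2\,V_a(\bomega)=\sum_{a=1}^K\frac{(\omega_a^*)^2}{\omega_a}=1+\chi^2(\bomega)\;,
\end{equation}
where the last equality follows by expanding the squares in $\chi^2$, since $\bomega$ and $\bomega^*$ both sum to $1$.

Multiply~\eqref{eq:each} by $(\omega_a^*)^2$ and sum over $a\ge2$. By~\eqref{eq:identity}, applied to $\bomega$ on the left and to $\bomega^*$ on the right, the result is~\eqref{eq:stability}. As $g(\bomega^*)>0$, we get $g(\bomega)<g(\bomega^*)$ for every positive $\bomega\ne\bomega^*$. All remaining allocations have $g(\bomega)=0$. \qed

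\subsection{Best Response - Spectral Setting}

We now allow any $R$ and fix $L\ge\max_{a,b}(\mu_a-\mu_b)^2/2=\gamma_K^2/2$. A vector $\bd$ is a \emph{supergradient} of $g_R$ at $\bomega$ if
\[
g_R(\bv)\le g_R(\bomega)+\langle\bd,\bv-\bomega\rangle\qquad\text{for all }\bv\in\Delta_K\;.
\]
The next lemma takes the place of Lemmas~7 and~8 of \citet{KG20}.

\begin{lemma}\label{lem:spectral}
The function $g_R$ is concave. The infimum defining $g_R(\bomega)$ is attained, and for any minimizer $\blambda$ the vector $\big((\mu_a-\lambda_a)^2/2\big)_{a\in[K]}$ is a supergradient at $\bomega$. If $\bomega$ is positive, every supergradient $\bd$ at $\bomega$ satisfies $d_a-d_b\le L$ for all $a,b$.
\end{lemma}

\begin{proof}
Truncation to $[\mu_K,\mu_1]$ is non-decreasing, is $1$-Lipschitz, and fixes every $\mu_a$. Applied to each coordinate of $\blambda$, it therefore preserves any inequality $\lambda_a\ge\lambda_1$ and increases neither $S_G(\blambda)$ nor any $|\mu_a-\lambda_a|$. So the infimum can be restricted to $\cA_R(\bmu)\cap[\mu_K,\mu_1]^K$, which is compact and contains $(\mu_1,\dots,\mu_1)$.

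Thus $g_R$ is a minimum of linear functions with coefficients in $[0,L]$, and in particular it is concave. The linear function of a minimizer lies above $g_R$ and touches it at $\bomega$, so its coefficients form a supergradient. Finally, let $\bv$ be obtained from $\bomega$ by moving the weight $\omega_a>0$ from arm $a$ to arm $b$. This lowers each of the linear functions by at most $\omega_aL$, so
\[
-\omega_aL\le g_R(\bv)-g_R(\bomega)\le\omega_a(d_b-d_a)\;.\qedhere
\]
\end{proof}

\section{Best Arm Allocation by Mirror Ascent}\label{sec:mirror}

On the simplex, mirror ascent with the generalized negative entropy is the multiplicative update
\[
\omega^{(1)}_a=\frac1K\;,\qquad
\omega_a^{(s+1)}=\frac{\omega_a^{(s)}\exp\big(\eta d_a^{(s)}\big)}{\sum_{b\in[K]}\omega_b^{(s)}\exp\big(\eta d_b^{(s)}\big)}\;,
\]
where $\bd^{(s)}$ is any supergradient of $g_R$ at $\bomega^{(s)}$, for instance the one given by a best response. All iterates are positive. The following is Theorem~9 of \citet{KG20}.

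\begin{theorem}\label{thm:mirror}
For $t\ge1$ and $\eta=\frac1L\sqrt{\frac{2\log K}{t}}$,
\[
\sup_{\bv\in\Delta_K}g_R(\bv)-g_R\left(\frac1t\sum_{s=1}^t\bomega^{(s)}\right)\le L\sqrt{\frac{2\log K}{t}}\;.
\]
\end{theorem}

\begin{proof}
Fix $s$ and let $\ell_a=\max_bd_b^{(s)}-d_a^{(s)}$, which lies in $[0,L]$ by Lemma~\ref{lem:spectral}. The update multiplies $\omega_a^{(s)}$ by $e^{-\eta\ell_a}/Z$, where $Z=\sum_b\omega_b^{(s)}e^{-\eta\ell_b}$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\log Z\le Z-1\le-\eta\langle\bell,\bomega^{(s)}\rangle+\eta^2L^2/2$. Hence, for every $\bv\in\Delta_K$,
\[
\sum_{a\in[K]}v_a\log\frac{\omega_a^{(s+1)}}{\omega_a^{(s)}}+\frac{\eta^2L^2}{2}
\;\ge\;\eta\langle\bell,\bomega^{(s)}-\bv\rangle
\;=\;\eta\langle\bd^{(s)},\bv-\bomega^{(s)}\rangle
\;\ge\;\eta\big(g_R(\bv)-g_R(\bomega^{(s)})\big)\;.
\]
Sum over $s=1,\dots,t$. The logarithms telescope to at most $\log K$, because each weight starts at $1/K$ and never exceeds $1$. Dividing by $\eta t$ and using the concavity of $g_R$, we obtain
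\[
g_R(\bv)-g_R\left(\frac1t\sum_{s=1}^t\bomega^{(s)}\right)\le\frac{\log K}{\eta t}+\frac{\eta L^2}{2}=L\sqrt{\frac{2\log K}{t}}\;.\qedhere
\]
\end{proof}

\end{document}
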